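\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}

\title{Localized Complexities for Transductive Learning\\ beyond Uniform Sampling and Bounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove concentration inequalities for suprema of empirical processes under every \emph{windable} design for sampling without replacement. This family contains uniform, stratified, conditional Poisson, Sampford and pivotal sampling. One inequality has Talagrand's form with the exact variance of the design, and another needs the functions to be bounded on one side only. We use them to strengthen the localized excess risk bound of Tolstikhin, Blanchard and Kloft for transductive learning. The new bound holds for all windable designs and all sample sizes, and it allows unbounded losses. Its complexity term is the fixed point of the sampling process actually used, with the optimal constant one. For smooth kernel classes, a design built from the unlabeled points gives a faster rate than the known eigenvalue bounds.
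\end{abstract}

\section{Introduction}

Fast rates in learning theory rest on the concentration of suprema of empirical processes. The inequality of \citet{Tal96}, sharpened by \citet{Bou02}, shows that such a supremum fluctuates little when the functions have small variance. One can therefore measure the complexity of a hypothesis class near its best element only \citep{BBM05,Kol06}.

That inequality concerns independent observations. In \emph{transductive} learning, the learner sees a finite set of points, receives the labels of a subset drawn without replacement, and predicts the others. \citet{TBK14} obtained the first localized excess risk bounds in this setting, and \citet{Yang23,Yang26} improved their dependence on the sample sizes.

These results have three limitations. First, the training set must be uniformly distributed, although a learner who holds all the unlabeled points has good reasons to stratify or spread the sample. Second, the loss is assumed bounded. Third, a confidence term of the inductive order is obtained only after the complexity has been enlarged, by passing to sampling with replacement or by adding the complexities of further processes.

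Our main result, Theorem~\ref{thm:main}, removes all three. Suppose that $m$ of $N$ points are drawn by a windable design with equal inclusion probabilities. Suppose also that the Bernstein condition holds with constant $B$, that the loss is nonnegative, and that the loss of the best hypothesis is at most one. Then, with probability at least $1-e^{-t}$, empirical risk minimization has excess risk on the whole population at most
\[
\Biggl(\sqrt{\frac{r_m^*}{B}}+C\sqrt{\frac{(B+1)(t+1)}{m}}\Biggr)^2 .
\]
Here $C$ is an absolute constant and $r_m^*$ is the fixed point of \citet{TBK14}, computed under the design itself. The coefficient of $r_m^*/B$ cannot be lowered. Unequal inclusion probabilities are covered too. Already for uniform sampling there are problems where the resulting test risk bound is $O((t+1)/m)$ and the earlier localized bounds do not tend to zero.

The proof needs concentration around the expectation under the design, which a comparison with independent sampling does not give. We obtain it by exchanging points between two independent samples.

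\section{The Transductive Setting and Earlier Results}

We follow the model of \citet{Vap98}, with a general sampling scheme. The points $X_1,\dots,X_N$ and their labels $y_1,\dots,y_N$ are fixed. A \emph{design} is the law $\pi$ of a random $m$-element subset $S$ of $[N]=\{1,\dots,N\}$. Its inclusion probabilities $p_i=\Prob\{i\in S\}$ are assumed to lie in $(0,1)$. The set $S$ indexes the training points, and the other $u=N-m$ points form the test set. For a function $f$ on the population put
\[
Ef=\frac1N\sum_{i=1}^N f(X_i),\qquad
\hat E_mf=\frac1N\sum_{i\in S}\frac{f(X_i)}{p_i},\qquad
\hat E_uf=\frac1u\sum_{i\notin S}f(X_i).
\]
The second quantity is the Horvitz--Thompson estimator of the first. It is the ordinary training average when all $p_i$ equal $m/N$.

Given a class $\Hyp$ and a real-valued loss $\ell$, write $\ell_h(X_i)=\ell(h(X_i),y_i)$. The overall, training and test errors of $h$ are $L_N(h)=E\ell_h$, $\hat L_m(h)=\hat E_m\ell_h$ and $L_u(h)=\hat E_u\ell_h$. Let $h_N^*$ minimize $L_N$ over $\Hyp$, and let $\hat h_m$ be any minimizer of $\hat L_m$. We bound
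\[
L_N(\hat h_m)-L_N(h_N^*)\qquad\text{and}\qquad
\Ex_u(\hat h_m)=L_u(\hat h_m)-\inf_{h\in\Hyp}L_u(h).
\]

\subsection{State of the Art}

Consider uniform sampling, a loss in $[0,1]$, and a Bernstein condition with constant $B$. Theorems 11 and 12 of \citet{TBK14} bound $L_N(\hat h_m)-L_N(h_N^*)$, with probability at least $1-e^{-t}$, by
\begin{equation}\label{eq:old}
51\,\frac{r_m^*}{B}+17Bt\,\frac{N}{m^2}
\qquad\text{and}\qquad
901\,\frac{\tilde r_m}{B}+\frac{t(16+25B)}{3m},
\end{equation}
respectively. The fixed point $r_m^*$ refers to sampling without replacement, and the possibly larger $\tilde r_m$ to sampling with replacement. Their Corollaries 13 and 14 bound $\Ex_u(\hat h_m)$ by $N/u$ times one of these expressions plus $N/m$ times its counterpart for the test set.

\citet{Yang23} removed the last two factors at the cost of a logarithm. \citet{Yang26} removed the logarithm, leaving a sum of fixed points and a term of order $t/\min(m,u)$. This is the best published bound we know. It assumes uniform sampling and a bounded loss. Its fixed points must control upper and lower deviations of a class of loss differences and of their squares.

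For uniform sampling, \citet{Pol23} proved a Bennett-type upper tail for the supremum around its own expectation. The variance parameter there is an expected supremum of squares under sampling with replacement. For other designs, inequalities for a single sum were given by \citet{BC19}, \citet{CG20} and \citet{FH24}. \citet{PP14} treated Lipschitz functions under negative dependence, without a variance term. The closest result on nonuniform designs is that of \citet{AP21}, who proved sub-Gaussian concentration of convex Lipschitz functions under conditional Poisson sampling. \citet{HW21} studied localization for general designs when the population is itself an i.i.d.\ sample, using i.i.d.\ complexities; see also \citet{Pop26}.

\section{Concentration Inequalities for Windable Designs}\label{sec:conc}

The following notion was introduced by \citet{McQ13} for approximate counting. It abstracts an argument of \citet{JS89}. We state it in probabilistic form for samples of fixed size.

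\begin{definition}\label{def:wind}
A design $\pi$ is \emph{windable} if two independent samples $S,T\sim\pi$ can be defined together with a random partition $M$ of $S\triangle T$ into pairs so that the following holds. Given $\G=\sigma(S\cap T,M)$, the set $S\setminus T$ consists of one element of each pair, chosen uniformly and independently.
\end{definition}

The same $M$ shows that the complement of a windable sample is windable. Examples come from matchings, by the classical exchange along alternating paths.

\begin{proposition}\label{prop:designs}
Take a finite graph with positive edge weights whose vertices include $[N]$. Call a matching admissible if it covers every vertex outside $[N]$. Suppose that admissible matchings exist and that each covers exactly $m$ vertices of $[N]$. Draw one with probability proportional to the product of its weights. Then the covered subset of $[N]$ is windable. Pivotal sampling along any fixed binary tree is of this form.
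\end{proposition}

For instance, join $m$ extra vertices to $[N]$ with weights $w_{ki}\ge0$, omitting edges of weight zero. This amounts to making $m$ independent draws from arbitrary distributions and conditioning on their being distinct. Constant weights give uniform sampling, block weights give stratified sampling, and $w_{ki}=w_i$ gives conditional Poisson sampling. The choice $w_{1i}=p_i$ and $w_{ki}=p_i/(1-p_i)$ for $k\ge2$ gives the design of \citet{Sam67}. Pivotal sampling \citep{DT98,Sri01} is recalled in Appendix~\ref{app:designs}.

Now let $\F\subset\R^N$ be nonempty and bounded. For a sample $s$ define
\[
\nu_s(f)=\sum_{i\in s}f_i-\sum_{i=1}^Np_if_i,\qquad
Q(s)=\sup_{f\in\F}\nu_s(f),\qquad Q=Q(S).
\]
Note that $\E Q\ge0$. For a windable design, Definition~\ref{def:wind} gives
\begin{equation}\label{eq:var}
\V[\nu_S(f)]=\frac12\,\E\sum_{\{i,j\}\in M}(f_i-f_j)^2\le2\sum_{i=1}^Np_i(1-p_i)f_i^2 .
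\end{equation}
Comparing coefficients in the identity shows that $\Prob\{\{i,j\}\in M\}=2(p_ip_j-\Prob\{i,j\in S\})$. We call $i\ne j$ \emph{correlated} if this number is nonzero. Only correlated pairs occur in $M$.

\subsection{The Inequalities}

The design is windable in all three statements.

\begin{theorem}[Sub-Gaussian inequality]\label{thm:subg}
Let $\sigma_0^2=\sup_{f\in\F}\min_{c\in\R}\sum_i(f_i-c)^2$. For every $t>0$, each of $Q-\E Q$ and $\E Q-Q$ exceeds $\sqrt{8\sigma_0^2t}$ with probability at most $e^{-t}$.
\end{theorem}

\begin{theorem}[Talagrand-type inequality with the design variance]\label{thm:tal}
Let $b>0$ satisfy $|f_i-f_j|\le b$ for all $f\in\F$ and all correlated pairs. Put
\[
\sigma^2=\sup_{f\in\F}\V[\nu_S(f)],\qquad v=\sigma^2+b\,\E Q .
\]
For every $t>0$, each of $Q-\E Q$ and $\E Q-Q$ exceeds $17\sqrt{vt}+24bt$ with probability at most $e^{-t}$. Moreover, if $v>0$, then for every $\epsilon\ge0$
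\begin{equation}\label{eq:bennett}
\Prob\{Q-\E Q\ge\epsilon\}\le\exp\Bigl\{-\frac{v}{b^2}\,\varphi^*\Bigl(\frac{b\epsilon}{75v}\Bigr)\Bigr\},
\qquad \varphi^*(x)=(1+x)\log(1+x)-x .
\end{equation}
\end{theorem}

\begin{theorem}[Functions bounded from above]\label{thm:one}
Suppose that $f_i\le1$ for all $f\in\F$ and all $i$. Put
\[
\bar\sigma^2=\sup_{f\in\F}\sum_ip_if_i^2,\qquad \bar v=\bar\sigma^2+\E Q .
\]
For every $t>0$, with probability at least $1-e^{-t}$,
\[
Q\le\E Q+74\sqrt{\bar vt}+100t .
\]
\end{theorem}

\subsection{Discussion}

Take uniform sampling and functions with values in $[-1,1]$, and let $\varsigma^2$ be their largest population variance. Then $\sigma_0^2=N\varsigma^2$. Theorem~\ref{thm:subg} thus extends the sub-Gaussian deviation bound of \citet[Theorem~1]{TBK14} to all windable designs with the same constant.

In the same case Theorem~\ref{thm:tal} applies with
\[
v=\frac{mu}{N-1}\,\varsigma^2+2\,\E Q .
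\]
Both the centering and the variance parameter refer to the actual sample. In Theorem~2 of \citet{TBK14}, both refer to sampling with replacement. No class of squared functions appears, in contrast with \citet{Pol23} and \citet{Yang26}. For a stratified design, $\sigma^2$ and $b$ see only the variation inside the strata.

Our numerical constants are much larger than Bousquet's, and we have not tried to optimize them. Windability also does not follow from negative dependence. It forces the support to be strongly base orderable, which fails for the spanning trees of the complete graph on four vertices.

\subsection{Outline of the Proofs}

Given $\G$, the sample is uniform on a discrete cube. An inequality of \citet{Mau91} on this cube controls $Q(S)-Q(T)$ through a random variance $V$, as in the symmetrization method of \citet{Pan03}. This gives Theorem~\ref{thm:subg}.

The main task is to bound $V$. If $V$ is large, then suitable exchanges make $Q$ large. For Theorem~\ref{thm:tal} we observe that exchanges leave the pooled sample unchanged. A function that gains on $S$ must therefore lose on $T$. This is unlikely, because the maximizer for $S$ is independent of $T$. The Poisson tail follows from a doubling recursion for the moment generating function.

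For Theorem~\ref{thm:one}, losses on $T$ can have heavy tails. There we add a quadratic penalty, which makes the maximizer stable under a single exchange, and we remove the penalty afterwards. Full proofs are in Appendices~\ref{app:cube} and~\ref{app:conc}.

\section{Excess Risk Bounds via Localized Complexities}\label{sec:risk}

Let $\F^*=\{\ell_h-\ell_{h_N^*}:h\in\Hyp\}$ be the excess loss class. A function $\psi\colon[0,\infty)\to[0,\infty)$ is \emph{sub-root} if it is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing. A nonzero sub-root function has a unique positive fixed point $r^*$, and $\psi(r)\le\sqrt{rr^*}$ for $r\ge r^*$. For $\psi=0$ we put $r^*=0$.

\begin{assumptions}\label{ass}
\leavevmode
\begin{enumerate}
\item The overall error $L_N$ has a minimizer $h_N^*$ in $\Hyp$.
\item For some $B>0$, every $f\in\F^*$ satisfies $Ef^2\le B\,Ef$.
\end{enumerate}
\end{assumptions}

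These are the assumptions of \citet{TBK14} without the boundedness of the loss. Put $n=N\min_ip_i$, so that $n=m$ when the inclusion probabilities are equal.

\begin{theorem}\label{thm:main}
Let the design be windable and let Assumptions~\ref{ass} hold. Let $\psi_m$ be a sub-root function with fixed point $r_m^*$ such that, for all $r>0$,
\begin{equation}\label{eq:psi}
B\,\E\Bigl[\sup_{f\in\F^*:\,Ef^2\le r}(Ef-\hat E_mf)\Bigr]\le\psi_m(r).
\end{equation}
Choose $\gamma$ in any one of the following ways.
\begin{enumerate}
\item[(a)] $\gamma=\beta+b$, where $\beta\ge0$ and $b>0$ satisfy, for all $f\in\F^*$ and all correlated pairs,
\[
\V[\hat E_mf]\le\beta\,Ef,\qquad
\Bigl|\frac{f(X_i)}{Np_i}-\frac{f(X_j)}{Np_j}\Bigr|\le b .
\]
\item[(b)] $\gamma=20(B+1)/n$, provided that $\ell\ge0$ and $\ell_{h_N^*}\le1$.
\item[(c)] $\gamma=BN/(36n^2)$, with no further condition.
\end{enumerate}
For $t>0$ put
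\[
\rho_m=\Bigl(\sqrt{r_m^*/B}+45\sqrt{\gamma(t+1)}\Bigr)^2 .
\]
With probability at least $1-e^{-t}$, every $f\in\F^*$ with $\hat E_mf\le0$ satisfies $Ef-\hat E_mf\le\rho_m$. In particular,
\[
L_N(\hat h_m)-L_N(h_N^*)\le\rho_m .
\]
\end{theorem}

For equal inclusion probabilities and a loss in $[0,1]$, inequality \eqref{eq:var} shows that (a) applies with
\begin{equation}\label{eq:gamma}
\gamma=\frac2m\Bigl(1+\frac{Bu}{N}\Bigr).
\end{equation}
Under uniform sampling, any majorant for sampling with replacement also satisfies \eqref{eq:psi}, by the comparison of \citet{Hoe63}. Up to the numerical constant in the confidence term, and with $t+1$ in place of $t$, Theorem~\ref{thm:main} therefore contains both bounds in \eqref{eq:old}. It combines the smaller fixed point with the smaller confidence term, and it adds the finite population factor $u/N$. Choice (b) gives the relaxation of boundedness that \citet{TBK14} suggested after their Assumptions~10.

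The proof applies the inequalities of Section~\ref{sec:conc} to a sequence of localized classes and takes a union bound. The details are in Appendix~\ref{app:risk}. Applying the theorem to the test set as well gives a bound on $\Ex_u$.

\begin{corollary}\label{cor:test}
In Theorem~\ref{thm:main}, suppose that $p_i=m/N$ for all $i$. Let $r_u^*$ and $\rho_u$ be the corresponding quantities for the complementary design, with $\hat E_u$ in place of $\hat E_m$. With probability at least $1-2e^{-t}$,
\[
\Ex_u(\hat h_m)\le\frac Nu\,\rho_m+\rho_u .
\]
In particular, if $\ell\ge0$ and $\ell_{h_N^*}\le1$, then with the same probability, for every $\eta\in(0,1]$,
\begin{equation}\label{eq:test}
\Ex_u(\hat h_m)\le\frac{1+\eta}{B}\Bigl(\frac Nu\,r_m^*+r_u^*\Bigr)+\frac{C(B+1)(t+1)}{\eta\min(m,u)},
\end{equation}
where $C$ is an absolute constant.
\end{corollary}

The remaining factor $N/u$ only cancels a factor already present in $r_m^*$. Indeed, $E-\hat E_m=\frac uN(\hat E_u-\hat E_m)$. If a sub-root function $\Psi$ satisfies \eqref{eq:psi} for the process $\hat E_u-\hat E_m$, we may take $\psi_m=\frac uN\Psi$. Then $\frac Nur_m^*=\Psi(r_m^*)$ is at most the fixed point of $\Psi$.

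Two examples show what the bounds gain. In both, the sampling is uniform, all labels are zero, the loss is binary, and $\Hyp$ consists of the indicators of sets of at most $k$ points. Then $B=1$, and the constant majorant $k/N$ gives $r_m^*=r_u^*=k/N$.

\paragraph{The leading constant is optimal.} Take $k=u$. The indicator of the test set minimizes the training error, and its overall excess risk is $u/N=r_m^*/B$. If $u/N$ is fixed and $m\to\infty$, then $\rho_m\to r_m^*/B$ by \eqref{eq:gamma}. The same hypothesis has $\Ex_u=1=\frac Nu\,r_m^*/B$. Hence Corollary~\ref{cor:test} is asymptotically exact when $u\to\infty$ and $u/N\to0$.

\paragraph{The order can improve under uniform sampling.} Take $k=m$ and $N=m^2$. Then \eqref{eq:test} is $O((t+1)/m)$. Corollary~13 of \citet{TBK14} contains the term $17tN/m^2=17t$. Their Corollary~14 contains $\frac Nm\tilde r_u$, which is at least one because $u$ draws with replacement always miss at least $m$ points. The majorant of \citet{Yang26} must also control $\hat E_mf-Ef$. This equals $1-1/m$ at the indicator of the training set, whose mean and second moment are $1/m$. That fixed point therefore stays bounded away from zero.

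\medskip
Since \eqref{eq:psi} is computed under the design, a good design lowers the bound. Suppose the points are distinct and lie in $[0,1]^d$. Halve the cube repeatedly, cycling through the coordinates, until each cell holds at most one point. Discard empty cells and suppress nodes with one child. We call pivotal sampling along this tree, with $p_i=m/N$, the \emph{dyadic design}. It uses no labels.

\begin{corollary}\label{cor:kernel}
Let $\kappa$ be a positive semidefinite kernel on $[0,1]^d$ with $\|\kappa(x,\cdot)-\kappa(x',\cdot)\|_\kappa\le\|x-x'\|_\infty^\alpha$, where $0<\alpha<d/2$. Suppose that $\F^*$ lies in the ball of radius $R_0$ of its reproducing kernel Hilbert space. Let Assumptions~\ref{ass} hold, and let $\ell\ge0$, $\ell_{h_N^*}\le1$ and $m\le u$. Under the dyadic design, with probability at least $1-2e^{-t}$,
\[
\Ex_u(\hat h_m)\le C_{\alpha,d}\Bigl(R_0\,m^{-1/2-\alpha/d}+\frac{(B+1)(t+1)}{m}\Bigr).
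\]
\end{corollary}

As an example, take the square loss and the Sobolev space of order $s=d/2+\alpha$, with $\alpha<\min(1,d/2)$. Let $\Hyp$ be a closed bounded convex subset of this space, and let the labels be the values of a function in it. The space is an algebra and embeds into the H\"older class of order $\alpha$, so the hypotheses hold after rescaling. The rate is $m^{-s/d}$ for every point set. By comparison, the eigenvalue bound of \citet[Corollary~15]{TBK14} has the larger order $m^{-2s/(2s+d)}$ when the $i$th eigenvalue is of order $i^{-2s/d}$. That bound does not need smooth labels. The gain is the familiar one from stratified integration \citep{Hab66}, and Theorem~\ref{thm:main} carries it over to the excess risk with exponential confidence.

\section{Conclusion}

Localized excess risk bounds for transductive learning hold under every windable design. They involve only the fixed point of the design, with leading constant one, and they require a bound only on the loss of the best hypothesis. The underlying concentration inequalities come from exchanges between two independent samples. We have not determined the best constants in the confidence terms. We also do not know whether Theorems~\ref{thm:tal} and~\ref{thm:one} extend to all strongly Rayleigh designs.

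\appendix

\section{Maurey's Inequality on the Cube}\label{app:cube}

The following lemma is a form of the convex property $(\tau)$ of \citet{Mau91}. We include the standard proof to fix the constant.

\begin{lemma}\label{lem:cube}
Let $G,H\colon\{0,1\}^k\to\R$. Suppose that for each $\omega$ there is $c(\omega)\in[0,\infty)^k$ such that
\[
G(\omega)+\tfrac12|c(\omega)|^2\le H(\omega')+\sum_{e=1}^kc_e(\omega)\one\{\omega_e\ne\omega_e'\}
\quad\text{for all }\omega'.
\]
Then $\E e^{G}\,\E e^{-H}\le1$ under the uniform distribution.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being clear. For $r,r'\in\{0,1\}$ and $\eta\in\{0,1\}^{k-1}$, put $A_r=\E e^{-H(\cdot,r)}$ and
\[
G_{r,r'}(\eta)=\min_{\eta'}\Bigl[H(\eta',r')+\sum_{e<k}c_e(\eta,r)\one\{\eta_e\ne\eta_e'\}\Bigr]-\frac12\sum_{e<k}c_e(\eta,r)^2 .
\]
By induction, $\E e^{G_{r,r'}}\le1/A_{r'}$. For $\theta\in[0,1]$, the hypothesis and $\theta c_k-c_k^2/2\le\theta^2/2$ give
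\[
G(\cdot,r)\le(1-\theta)G_{r,r}+\theta G_{r,1-r}+\theta^2/2 .
\]
H\"older's inequality yields $\E e^{G(\cdot,r)}\le e^{\theta^2/2}A_r^{\theta-1}A_{1-r}^{-\theta}$. By symmetry assume $A_1=e^{-x}A_0$ with $x\ge0$. Use the value $0$ for $r=0$ and the value $\theta=\min(x,1)$ for $r=1$. Then
\[
\E e^G\,\E e^{-H}\le\frac{1+e^{\theta-\theta^2/2}}{2}\cdot\frac{1+e^{-\theta}}{2}\le1,
\]
where the last step uses $\log\frac{1+e^y}{2}\le\frac y2+\frac{y^2}8$.
\end{proof}

\section{Proofs from Section~\ref{sec:conc}}\label{app:conc}

\subsection{Proof of Proposition~\ref{prop:designs}}\label{app:designs}

Let $J,J'$ be independent random admissible matchings, with covered sets $S,T\subset[N]$. The set $J\triangle J'$ is a disjoint union of alternating cycles and paths. The ends of the paths are exactly the elements of $S\triangle T$. Let $M$ pair the two ends of each path.

Exchanging $J$ and $J'$ along one component gives another admissible pair with the same product of weights. All pairs with given $J\cap J'$ and $J\triangle J'$ are related by such exchanges. Given these two sets, the components therefore take their two states uniformly and independently. An exchange along a path moves each of its ends to the other sample. Since the sample sizes do not change, the two ends lie in different samples. Finally, $(S\cap T,M)$ is a function of $(J\cap J',J\triangle J')$. This proves windability.

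In \emph{pivotal sampling}, $[N]$ is the set of leaves of a rooted binary tree. Leaf $i$ is its own survivor and has mass $p_i$. At an inner node $z$, the survivors of its children $z_1,z_2$ meet with masses $x_1,x_2\in[0,1)$. Put $c_z=\lfloor x_1+x_2\rfloor$. One of the two receives the final mass $c_z$, and the other survives with mass $x_1+x_2-c_z$. An independent coin makes the choice, with a bias that preserves both expected masses. The masses $x_1,x_2$ are not random, and the survivor of the root has mass zero. The sample consists of the indices of final mass one.

Let $\xi_z\in\{0,1\}$ be the final mass of the survivor of $z$. It depends only on the coins strictly above $z$, and $\xi_{z_1}+\xi_{z_2}=\xi_z+c_z$. If this sum is one, the coin at $z$ decides which child has the value one. Otherwise both values are determined. Thus exactly one of the three indicators
\[
(\xi_{z_1},\ \xi_{z_2},\ 1-\xi_z)\quad\text{if }c_z=0,\qquad
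(1-\xi_{z_1},\ 1-\xi_{z_2},\ \xi_z)\quad\text{if }c_z=1
\]
equals one. The probability of a configuration is a product, over the inner nodes, of a weight that depends only on which of the three it is.

Attach these indicators and weights to the three half-edges at $z$. Attach $\xi_i$, with weight one, to the half-edge at leaf $i$. The two halves of a tree edge carry equal or complementary indicators. In the first case, merge them into one edge and multiply their weights. In the second case, join both to a new vertex. The upper half-edge of the root has a constant indicator. Delete it if that indicator is zero, and join it to a new vertex otherwise. After deleting edges of weight zero, the admissible matchings correspond to the configurations of positive probability, with the same weights. \qed

\subsection{Preliminaries and Proof of Theorem~\ref{thm:subg}}

Replacing $\F$ by its closed convex hull changes neither $Q$ nor the hypotheses and parameters of the theorems. So assume that $\F$ is compact and convex. Fix $(S,T,M)$ and $\G$ as in Definition~\ref{def:wind}. For $i\in S\setminus T$ let $i'$ be its partner in $M$, and for $i\in S\cap T$ let $i'=i$. The map $i\mapsto i'$ is a bijection from $S$ to $T$.

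\begin{lemma}\label{lem:switch}
Let $F$ be a function on samples. Suppose that for each $s$ there is $a^s\in\R^N$ with $F(s')\ge F(s)+\nu_{s'}(a^s)-\nu_s(a^s)$ for all $s'$. Put $V=\sum_{i\in S}(a^S_i-a^S_{i'})_+^2$. Then for $\mu\ge0$,
\[
\E\bigl[\exp\{\mu(F(S)-F(T))-\mu^2V\}\bigm|\G\bigr]\le1 .
\]
\end{lemma}

\begin{proof}
Given $\G$, each of $S$ and $T$ is uniform on a cube indexed by $M$. Lemma~\ref{lem:cube} applies with $H=2\mu F$, $G=2\mu F-2\mu^2V$ and $c_{\{i,i'\}}=2\mu(a^S_i-a^S_{i'})_+$. It gives
\[
\E\bigl[e^{2\mu F(S)-2\mu^2V}\bigm|\G\bigr]\;\E\bigl[e^{-2\mu F(T)}\bigm|\G\bigr]\le1 .
\]
Now apply the Cauchy--Schwarz inequality.
\end{proof}

From now on $a^s\in\F$ is a fixed maximizer of $\nu_s$. Lemma~\ref{lem:switch} then applies to $F=Q$, and $V$ refers to this choice. Write
\[
Y=Q(S)-\E Q,\qquad K(\lambda)=\log\E e^{\lambda Y},\qquad Z=\nu_T(a^S).
\]
Since $S$ and $T$ are independent, $\E[Z\mid S]=0$. The function $K$ is convex and nonnegative with $K(0)=0$, so it is monotone on each half-line.

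\begin{proof}[Proof of Theorem~\ref{thm:subg}]
The pairs of $M$ are disjoint, so $V\le2\sigma_0^2$. Lemma~\ref{lem:switch} gives $K(\mu)+K(-\mu)\le2\sigma_0^2\mu^2$. Both terms are nonnegative, and Chernoff's method finishes the proof.
\end{proof}

We record three facts for the other two proofs. First, for $c>0$ and each fixed $f\in\F$,
\[
\E[e^{cQ(S)}\mid\G]\ge\E[e^{c\nu_S(f)}\mid\G]
=e^{\frac c2(\nu_S(f)+\nu_T(f))}\prod_{\{i,j\}\in M}\cosh\frac{c(f_i-f_j)}2 .
\]
This holds simultaneously for the finitely many vectors $a^s$, so we may substitute $f=a^S$ in the last expression:
\begin{equation}\label{eq:reverse}
\sum_{i\in S}\log\cosh\frac{c(a_i^S-a_{i'}^S)}{2}+\frac c2\bigl(Q(S)+Z\bigr)\le\log\E[e^{cQ(S)}\mid\G].
\end{equation}
Here $\log\cosh(x/2)\ge x^2/9$ for $|x|\le1$, because $\log\cosh y\ge y^2/2-y^4/12$.

Second, for random variables $A,A'$ and $\theta\ge0$, H\"older's inequality reads
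\begin{equation}\label{eq:holder}
\log\E\exp\Bigl\{\frac{A+\theta A'}{1+\theta}\Bigr\}\le\frac{\log\E e^{A}+\theta\log\E e^{A'}}{1+\theta}.
\end{equation}

Third, if $K(\lambda)\le w\lambda^2$ on $[0,\lambda_0]$, then Chernoff's method with $\lambda=\min(\lambda_0,\sqrt{t/w})$ gives
\begin{equation}\label{eq:chernoff}
\Prob\{Y>2\sqrt{wt}+t/\lambda_0\}\le e^{-t}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:tal}}

By scaling, assume $b=1$. Put $\varphi(x)=e^x-x-1$. We first treat a single function. The use of a zero-free region is in the spirit of \citet{MS19}, and the coefficient estimate is that of \citet{Rog32}.

\begin{lemma}\label{lem:single}
For $f\in\F$ and $x\in\R$, we have $\log\E e^{x\nu_S(f)}\le\sigma^2\varphi(3|x|)/9$.
\end{lemma}

\begin{proof}
For real $x,y$, independence of $S,T$ and conditioning on $\G$ give
\[
\bigl|\E e^{(x+\mathrm{i}y)\nu_S(f)}\bigr|^2
=\E\Bigl[e^{x(\nu_S(f)+\nu_T(f))}\prod_{\{i,j\}\in M}\cos\bigl(y(f_i-f_j)\bigr)\Bigr].
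\]
For $|y|<\pi/2$ the right side is positive and nonincreasing in $|y|$. Hence $\Lambda(x)=\log\E e^{x\nu_S(f)}$ extends analytically to this strip. In its upper half, $\operatorname{Im}\Lambda'=-\partial_y\operatorname{Re}\Lambda\ge0$. For real $x$, $r=4/3$ and $\theta\in[0,\pi]$ we therefore have
\[
0\le\operatorname{Im}\Lambda'(x+re^{\mathrm{i}\theta})=\sum_{k\ge1}\frac{\Lambda^{(k+1)}(x)}{k!}\,r^k\sin k\theta .
\]
Integrate over $[0,\pi]$ against the nonnegative functions $2\sin\theta\pm\sin2\theta$. This gives $2r\Lambda''(x)\pm r^2\Lambda'''(x)/2\ge0$, that is, $|\Lambda'''|\le3\Lambda''$. Thus $\Lambda''(x)\le\sigma^2e^{3|x|}$. Integrate twice, using $\Lambda(0)=\Lambda'(0)=0$.
\end{proof}

\paragraph{Step 1: the random variance.}
Define the $\G$-measurable variables
\[
W=\sup_{f\in\F}\bigl(\nu_S(f)+\nu_T(f)\bigr),\qquad R=\log\E[e^{-Z}\mid\G].
\]
Then
\begin{equation}\label{eq:W}
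Q(S)+Z\le W\le Q(S)+Q(T).
\end{equation}
It follows that $\log\E[e^{Q(S)}\mid\G]\le W+R\le Q(S)+Q(T)+R$. Inserting this into \eqref{eq:reverse} with $c=1$ gives
\begin{equation}\label{eq:V}
V\le9\bigl(\tfrac12Q(S)+Q(T)-\tfrac12Z+R\bigr).
\end{equation}
For $q\ge1$, Jensen's inequality and Lemma~\ref{lem:single}, applied to $T$ given $S$, yield
\begin{equation}\label{eq:R}
\log\E e^{qR}\le\log\E e^{-qZ}\le\sigma^2\varphi(3q)/9 .
\end{equation}
At $q=1$ the right side is at most $2\sigma^2$. The same upper bounds hold for conditional expectations of $R$ and $-Z$, in particular for $R_S=\E[R\mid S]$.

\paragraph{Step 2: an inequality for $K$.}
Let $\lambda,\mu\ge0$. Multiply the inequality of Lemma~\ref{lem:switch} by $e^{\lambda W}$ and take expectations. By \eqref{eq:W} and independence,
\begin{equation}\label{eq:joint}
\log\E\exp\{\lambda W+\mu(Q(S)-Q(T))-\mu^2V\}\le2K(\lambda)+2\lambda\E Q .
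\end{equation}
Bound the exponent from below by \eqref{eq:W} and \eqref{eq:V}. Then apply Jensen's inequality conditionally on $S$. We obtain
\begin{equation}\label{eq:master}
\log\E\exp\bigl\{(\lambda+\mu-\tfrac92\mu^2)Y-9\mu^2R_S\bigr\}\le2K(\lambda)+(\lambda+\tfrac{27}2\mu^2)\E Q .
\end{equation}

\paragraph{Step 3: small arguments.}
Take $\lambda=0$ in \eqref{eq:master}, and use \eqref{eq:holder} with $A'=R_S$ and $\theta=9\mu^2$:
\[
K\Bigl(\frac{\mu-\frac92\mu^2}{1+9\mu^2}\Bigr)\le\tfrac{27}2\mu^2\E Q+18\mu^2\sigma^2\le18v\mu^2 .
\]
For $\mu\le1/12$ the argument of $K$ is at least $\mu/2$.

For the lower tail, take $\lambda=0$ in \eqref{eq:joint}, use \eqref{eq:V}, and condition on $T$. With $A'=\E[\frac23R-\frac13Z\mid T]$ this gives
\[
\log\E\exp\bigl\{-(\mu+9\mu^2)(Q(T)-\E Q)-\tfrac{27}2\mu^2A'\bigr\}\le\tfrac{27}2\mu^2\E Q .
\]
By \eqref{eq:R} and H\"older's inequality, $\log\E e^{A'}\le2\sigma^2$. Now \eqref{eq:holder} with $\theta=\frac{27}2\mu^2$ yields
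\[
K\Bigl(-\frac{\mu+9\mu^2}{1+\frac{27}2\mu^2}\Bigr)\le27v\mu^2 .
\]
For $\mu\le2/3$ the fraction is at least $\mu$. Together the two estimates show that
\begin{equation}\label{eq:small}
K(\lambda)\le72v\lambda^2\qquad\text{for }|\lambda|\le1/24 .
\end{equation}
Since $2\sqrt{72}<17$, the first assertion follows from \eqref{eq:chernoff} applied to $Y$ and to $-Y$.

\paragraph{Step 4: large arguments.}
For an integer $k\ge0$, take $\lambda=k/36$ and $\mu=1/9$ in \eqref{eq:master}. The exponent becomes $\frac{k+2}{36}Y-\frac19R_S$. Put $A'=\frac{k+1}9R_S$. By \eqref{eq:R}, together with Jensen's inequality when $k+1<9$,
\[
\log\E e^{A'}\le\frac{\sigma^2}9\bigl(e^3+e^{(k+1)/3}\bigr).
\]
Applying \eqref{eq:holder} with $\theta=1/(k+1)$ gives
\[
K\Bigl(\frac{k+1}{36}\Bigr)\le2K\Bigl(\frac k{36}\Bigr)+\frac{k+6}{36}\,\E Q+\frac{\sigma^2}9\bigl(e^3+e^{(k+1)/3}\bigr).
\]
Divide by $2^{k+1}$ and sum. As $e^{1/3}<2$, the series converge, and
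\[
2^{-k}K(k/36)\le\tfrac7{36}\E Q+\tfrac52\sigma^2\le3v .
\]
By monotonicity, $K(\lambda)\le6v\,e^{25\lambda}$ for all $\lambda\ge0$.

The function $\varphi(x)e^{-x/3}$ is increasing on $[0,\infty)$ and exceeds $6$ at $x=75/24$. Hence $K(\lambda)\le v\varphi(75\lambda)$ for $\lambda\ge1/24$. For $0\le\lambda\le1/24$ the same bound follows from \eqref{eq:small} and $\varphi(x)\ge x^2/2$. Since $\varphi^*$ is the convex conjugate of $\varphi$, Chernoff's method gives \eqref{eq:bennett}. \qed

\subsection{Proof of Theorem~\ref{thm:one}}

Throughout this proof $c=1/50$ and $\|f\|^2=\sum_ip_if_i^2$. For $s$ in the support of $\pi$ and $i\in s$, put $q_s(i,j)=\Prob\{i'=j\mid S=s\}$. When this is positive, write $s^{ij}=(s\setminus\{i\})\cup\{j\}$. Then
\begin{equation}\label{eq:q}
\sum_jq_s(i,j)=1,\qquad\sum_{i\in s}q_s(i,j)=p_j,\qquad
\pi(s)q_s(i,j)=\pi(s^{ij})q_{s^{ij}}(j,i).
\end{equation}
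The second identity holds because $i\mapsto i'$ is a bijection onto $T$, which is independent of $S$. The third holds because exchanging one pair preserves the conditional law given $\G$.

\paragraph{Step 1: a penalized supremum.}
Let $F(s)=\max_{f\in\F}(\nu_s(f)-\|f\|^2)$, with maximizer $g^s$. Then $Q-\bar\sigma^2\le F\le Q$. Strong concavity on the convex set $\F$ gives
\[
\delta(s,s'):=F(s')-F(s)-\nu_{s'}(g^s)+\nu_s(g^s)\ge\|g^s-g^{s'}\|^2 .
\]
Define
\[
\Delta_i(s)=\sum_lq_s(i,l)\,\delta(s,s^{il}),\qquad
\Delta(s)=\sum_{i\in s}\Delta_i(s),\qquad
\Gamma(s)=\sum_{i\in s}(g_i^s)_+^2 .
\]
Fix $s,i,j$ with $q_s(i,j)>0$, and write $s'=s^{ij}$. For $q_s(i,l)>0$, expanding the definition of $\delta$ shows that
\[
\delta(s,s^{il})+\delta(s',s)-\delta(s',s^{il})=(g_i^s-g_i^{s'})-(g_l^s-g_l^{s'}).
\]
Use $\delta(s',s^{il})\ge0$ and average over $l$ with weights $q_s(i,l)$. These weights are at most $p_l$, so the average of $g_l^s-g_l^{s'}$ is at most $\|g^s-g^{s'}\|\le\sqrt{\delta(s',s)}$. Thus
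\[
g_i^s\le g_i^{s'}+\sqrt{\delta(s',s)}+\delta(s',s)+\Delta_i(s).
\]
Multiply by $x=(g_i^s)_+\in[0,1]$, and apply $xy\le x^2/4+y^2$ to the first two terms on the right. This gives
\begin{equation}\label{eq:local}
(g_i^s)_+^2\le2(g_i^{s'})^2+4\delta(s',s)+2\Delta_i(s).
\end{equation}

\paragraph{Step 2: averaging under an exponential weight.}
Let $w=e^{cF}$, and let $\E_w$ be expectation under the law proportional to $w\pi$. If $g_j^s<-1$, then $(g_i^s)_+^2\le(g_j^s)^2$. Otherwise $F(s)-F(s')\le g_i^s-g_j^s\le2$, so $w(s)\le e^{2c}w(s')\le\frac{17}{16}w(s')$, and we use \eqref{eq:local}. In both cases
\[
w(s)(g_i^s)_+^2\le w(s)\bigl[(g_j^s)^2+2\Delta_i(s)\bigr]+\tfrac{17}8\,w(s')\bigl[(g_i^{s'})^2+2\delta(s',s)\bigr].
\]
Sum with weights $\pi(s)q_s(i,j)$. By \eqref{eq:q},
\[
\E_w\Gamma\le\tfrac{25}8\bigl(\bar\sigma^2+2\E_w\Delta\bigr).
\]
The first two identities in \eqref{eq:q} also give
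\[
\Delta(s)=\nu_s(g^s)+\sum_{i,j}q_s(i,j)\bigl(F(s^{ij})-F(s)\bigr).
\]
The first term is at most $F(s)+\bar\sigma^2$. By the third identity, the sum of the second term against $\pi(s)w(s)$ equals
\[
-\frac12\sum_{s,i,j}\pi(s)q_s(i,j)\bigl(w(s^{ij})-w(s)\bigr)\bigl(F(s^{ij})-F(s)\bigr)\le0 .
\]
Therefore
\begin{equation}\label{eq:Gamma}
\E_w\Gamma\le\tfrac{25}8\bigl(3\bar\sigma^2+2\E_wF\bigr).
\end{equation}

\paragraph{Step 3: one exponential moment.}
Apply Lemma~\ref{lem:switch} to $F$ and the vectors $g^s$, with $\mu=2c$. Given $S$, the random variance in that lemma has expectation at most $2\Gamma(S)+2\bar\sigma^2$. Hence
\[
1\ge\E e^{2c(F-\E F)-8c^2(\Gamma+\bar\sigma^2)}
=\E e^{cF}\cdot\E_we^{cF-2c\E F-8c^2(\Gamma+\bar\sigma^2)} .
\]
Jensen's inequality under $\E_w$ and \eqref{eq:Gamma} give
\[
\log\E e^{cF}\le2c\,\E F+(50c^2-c)\E_wF+83c^2\bar\sigma^2 .
\]
The middle term vanishes because $c=1/50$. Since $Q-\bar\sigma^2\le F\le Q$, we conclude that
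\begin{equation}\label{eq:unit}
\log\E e^{cQ}\le c\,(2\E Q+2.66\,\bar\sigma^2).
\end{equation}

\paragraph{Step 4: removing the penalty.}
Return to the maximizers $a^s$ and their variance $V$, and put $V_S=\E[V\mid S]$. If $a_i^S-a_{i'}^S>2$, then $a_{i'}^S<-1$ and $(a_i^S-a_{i'}^S)^2\le4(a_{i'}^S)^2$. The other terms of $V$ are controlled by \eqref{eq:reverse}. Thus
\[
\frac{c^2}9V+\frac c2\bigl(Q(S)+Z\bigr)\le\log\E[e^{cQ(S)}\mid\G]+\frac{4c^2}9\sum_{j\in T}(a_j^S)^2 .
\]
Take the conditional expectation given $S$, exponentiate, and use Jensen's inequality and \eqref{eq:unit}. For $A'=\frac{c^2}9V_S+\frac c2Y$ we obtain
\[
\log\E e^{A'}\le c\bigl(\tfrac32\E Q+2.66\,\bar\sigma^2\bigr)+\tfrac49c^2\bar\sigma^2\le3c\bar v .
\]
Lemma~\ref{lem:switch} and Jensen's inequality give $\E e^{\mu Y-\mu^2V_S}\le1$. Combine the two bounds by \eqref{eq:holder} with $\theta=9\mu^2/c^2$:
\[
K\Bigl(\frac{\mu+\theta c/2}{1+\theta}\Bigr)\le3c\bar v\,\theta=1350\,\bar v\mu^2 .
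\]
For $0\le\mu\le c/2=1/100$ the argument of $K$ is at least $\mu$. Since $2\sqrt{1350}<74$, the theorem follows from \eqref{eq:chernoff}. \qed

\section{Proofs for Section~\ref{sec:risk}}\label{app:risk}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $x_*=\sqrt{r_m^*/B}$. For $x>x_*$ let
\[
U(x)=\sup\{Ef-\hat E_mf:\ f\in\F^*,\ Ef\le x^2\}.
\]
The functions in this supremum satisfy $Ef^2\le Bx^2$. By \eqref{eq:psi} and the sub-root property, $\E U(x)\le xx_*\le x^2$. We claim that for every $\tau>0$,
\begin{equation}\label{eq:U}
\Prob\bigl\{U(x)>xx_*+17x\sqrt{\gamma\tau}+24\gamma\tau\bigr\}\le e^{-\tau}.
\end{equation}
Associate with $f$ the vector $a_i=-f(X_i)/(Np_i)$, so that $\nu_S(a)=Ef-\hat E_mf$. These vectors form a bounded set.

In case (a), Theorem~\ref{thm:tal} applies with $v\le(\beta+b)x^2=\gamma x^2$ and $b\le\gamma$.

In case (b), we have $f\ge-1$ and $n\le Np_i$. Hence $na_i\le1$ and $\sum_ip_i(na_i)^2\le nEf^2\le nBx^2$. Theorem~\ref{thm:one} applies to the vectors $na$ with $\bar v\le n(B+1)x^2$. It bounds the deviation of $U(x)$ by $74x\sqrt{(B+1)\tau/n}+100\tau/n$, and $74<17\sqrt{20}$.

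In case (c), $\sum_ia_i^2\le BNx^2/n^2=36\gamma x^2$. Theorem~\ref{thm:subg} bounds the deviation by $x\sqrt{288\gamma\tau}\le17x\sqrt{\gamma\tau}$. This proves \eqref{eq:U} in all cases.

For $k\ge0$ put $z_k=\sqrt{\gamma(t+1+k)}$ and $x_k=x_*+45z_k$. Then $x_0^2=\rho_m$ and $x_k\to\infty$. For $k\ge1$ we have $z_{k-1}\ge z_k/\sqrt2\ge0.7z_k$, so $x_k-x_{k-1}\le13.5z_k$. Consequently
\[
x_{k-1}^2\ge x_k^2-2x_k(x_k-x_{k-1})\ge x_k(x_*+18z_k)\ge x_kx_*+17x_kz_k+24z_k^2 .
\]
Apply \eqref{eq:U} with $x=x_k$ and $\tau=t+1+k$, and take a union bound. With probability at least $1-e^{-t}$, we have $U(x_k)\le x_{k-1}^2$ for all $k\ge1$.

On this event, let $f\in\F^*$ satisfy $\hat E_mf\le0$, and let $k\ge1$ be the least index with $Ef\le x_k^2$. Then
\[
Ef\le Ef-\hat E_mf\le U(x_k)\le x_{k-1}^2 .
\]
Minimality forces $k=1$, so $Ef-\hat E_mf\le\rho_m$. The last assertion follows by taking $f=\ell_{\hat h_m}-\ell_{h_N^*}$.
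\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
The complementary design is windable and has inclusion probabilities $u/N$. Work on the intersection of the events of Theorem~\ref{thm:main} for the two designs. Let $\hat f=\ell_{\hat h_m}-\ell_{h_N^*}$. Since $\hat E_m\hat f\le0$,
\[
u\,\hat E_u\hat f=N\,E\hat f-m\,\hat E_m\hat f\le N(E\hat f-\hat E_m\hat f)\le N\rho_m .
\]
Every $f\in\F^*$ has $Ef\ge0$. If $\hat E_uf\le0$, then $-\hat E_uf\le Ef-\hat E_uf\le\rho_u$, and otherwise $-\hat E_uf<0$. Therefore
\[
\Ex_u(\hat h_m)=\hat E_u\hat f+\sup_{f\in\F^*}(-\hat E_uf)\le\frac Nu\rho_m+\rho_u .
\]
For \eqref{eq:test}, use choice (b) for both designs. Then apply $(x+y)^2\le(1+\eta)x^2+(1+\eta^{-1})y^2$ and $\frac N{um}+\frac1u\le\frac3{\min(m,u)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
Process the inner nodes in a fixed order, children before parents. The vector of masses is a martingale that starts at $p$ and ends at the indicator of $S$. Its increment at node $z$ is $\zeta_z(e_i-e_j)$, where the two survivors $X_i,X_j$ lie in the cell of $z$. The centered variable $\zeta_z$ ranges over an interval of length at most one, so $\E\zeta_z^2\le1/4$. Orthogonality of the increments gives $2\sum_z\E\zeta_z^2=\sum_ip_i(1-p_i)\le m$.

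There are at most $2^l$ cells produced by $l$ halvings, and each has sides at most $2^{1-l/d}$. Use orthogonality in the Hilbert space, and treat the levels with $2^l\le m$ and $2^l>m$ separately:
\begin{align*}
\E\Bigl\|\sum_i(\one\{i\in S\}-p_i)\,\kappa(X_i,\cdot)\Bigr\|_\kappa^2
&\le4^\alpha\Bigl(\frac14\sum_{l:\,2^l\le m}2^{l(1-2\alpha/d)}+\frac m2\,m^{-2\alpha/d}\Bigr)\\
&\le C_1^2\,m^{1-2\alpha/d}.
\end{align*}
Here $C_1$ depends only on $\alpha$ and $d$, because $2\alpha<d$. By the reproducing property,
\[
\E\sup_{f\in\F^*}|Ef-\hat E_mf|\le C_1R_0\,m^{-1/2-\alpha/d}.
\]
The same bound holds for $\hat E_u$, since $Ef-\hat E_uf=\frac mu(\hat E_mf-Ef)$ and $m\le u$. Constant functions are sub-root, so we may take $r_m^*=r_u^*=BC_1R_0\,m^{-1/2-\alpha/d}$. Now apply \eqref{eq:test} with $\eta=1$ and $N/u\le2$.
\end{proof}

\end{document}
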